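\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{$k$-color exchangeability implies exchangeability\\ when there are few hidden states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random sequence is $k$-color exchangeable if it becomes exchangeable whenever its values are sorted into at most $k$ classes. For every $k\geq 2$, we find the least number of states of an infinite hidden Markov sequence, with outputs on transitions, that is $k$-color exchangeable but not exchangeable. For time-homogeneous sequences this number is $\binom{k+1}{2}$, and it is $2^k-1$ if the terms must be almost surely distinct. When the transitions may depend on time, the two numbers are $2$ and $F_{k+1}+1$, where $F_k$ is the $k$th Fibonacci number. Below these thresholds, the $k$-color form of a question of Bladt and Shaiderman has a positive answer. The proof uses a sharp rank inequality for multilinear forms. It also uses a de Finetti theorem for infinite sequences with distinct terms, which in general loses exactly one color.
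\end{abstract}

\section{Introduction}

A random sequence $\xi=(\xi_i)_{i\geq 1}$ with values in a Polish space $S$ is \emph{exchangeable} when no permutation of finitely many indices changes its law. Kallenberg~\cite{Kal} stated that this property is characterized by the empirical measures being a reverse martingale, and Bladt and Shaiderman~\cite{BS} gave a complete proof. They also asked whether exchangeability can be tested on two-valued functions of the terms~\cite[Question 2.6]{BS}. Their notion makes sense for any number of colors.

\begin{definition}[$k$-color exchangeability]
A \emph{$k$-coloring} is a measurable map $c:S\to[k]$, not necessarily onto. A finite or infinite sequence $\xi$ is \emph{$k$-color exchangeable} if $(c(\xi_i))_{i\geq 1}$ is exchangeable for every $k$-coloring $c$.
\end{definition}

Since rectangles determine a law, a sequence is exchangeable exactly when it is $k$-color exchangeable for all $k$. Tripathi~\cite{Tri} showed that two colors do not suffice at any finite length $n\geq 2$. He asked about infinite sequences, and about natural processes in which two-color exchangeability appears. His examples also leave open the positive side of the question: for which processes are a few colors enough? We settle this for infinite sequences with finite memory.

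\begin{definition}[$d$-state sequence]\label{def:states}
We call $\xi$ a \emph{$d$-state sequence} if it can be generated together with $[d]$-valued variables $Z_0,Z_1,\ldots$ so that, given $Z_0,\xi_1,Z_1,\ldots,\xi_{i-1},Z_{i-1}$, the pair $(\xi_i,Z_i)$ has a law $K_i(Z_{i-1},\cdot)$ that depends only on $i$ and $Z_{i-1}$. It is \emph{homogeneous} if the kernel $K_i$ is the same for all $i$. Any sequence $\xi$ is called \emph{tie-free} if $\PP(\xi_i=\xi_j)=0$ for all $i\neq j$.
\end{definition}

These are hidden Markov sequences with outputs on transitions. They include the models in which $\xi_i$ is emitted from a single hidden state. They are tie-free whenever the output laws have no atoms. We assume neither stationarity nor irreducibility. Let $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$.

\begin{theorem}\label{thm:main}
Let $k\geq 2$. The least $d$ for which some infinite $d$-state sequence, with values in some Polish space, is $k$-color exchangeable but not exchangeable is given by the following table.
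\begin{center}
\upshape
\begin{tabular}{lcc}
\toprule
 & ties allowed & tie-free\\
\midrule
homogeneous & $\binom{k+1}{2}$ & $2^k-1$\\[3pt]
not necessarily homogeneous & $2$ & $F_{k+1}+1$\\
\bottomrule
\end{tabular}
\end{center}
Each minimum is attained by a sequence all of whose $k$-colorings are i.i.d. In the first row it can also be taken stationary and $1$-dependent.
\end{theorem}

Thus about $\sqrt{2d}$ colors test the exchangeability of an infinite homogeneous $d$-state sequence, whatever the size of $S$. Without ties, about $\log_2 d$ colors are enough. The number stays logarithmic for tie-free sequences when the transitions vary arbitrarily with time, but the base drops from $2$ to the golden ratio. As a by-product, the extremal sequences answer the question of~\cite{Tri} about infinite length. The main content of the theorem, however, is that nothing smaller exists.

The tie-free column rests on two further theorems. Let $\Phi$ be an $n$-linear form on a real vector space, where $n\geq 1$. For $0\leq j\leq n$, its \emph{rank at the cut $j$}, written $r_j(\Phi)$, is the rank of the matrix $\Phi(y_1,\ldots,y_n)$ with rows indexed by $(y_1,\ldots,y_j)$ and columns by $(y_{j+1},\ldots,y_n)$. A nonzero form has $r_0=r_n=1$. We say that $\Phi$ \emph{vanishes below dimension $k$} if it is zero whenever its arguments span a space of dimension less than $k$.

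\begin{theorem}\label{thm:rank}
Let $k\geq 1$, and let $\Phi$ be a nonzero $n$-linear form that vanishes below dimension $k$. Then
\[
\sum_{j=0}^{n}r_j(\Phi)\geq 2^k\qquad\text{and}\qquad \max_j r_j(\Phi)\geq F_{k+1}.
\]
More precisely, some two consecutive cuts have ranks at least $F_k$ and $F_{k+1}$, in one order or the other. For every $k$, each of the two displayed bounds is attained by some such form.
\end{theorem}

The other ingredient is a version of de Finetti's theorem, which needs no Markov assumption. We write $\mu f$ for $\int f\,d\mu$.

\begin{theorem}\label{thm:df}
Let $k\geq 2$, and let $\xi$ be infinite, tie-free and $k$-color exchangeable. There is a random probability measure $\mu$ such that $n^{-1}\sum_{i\leq n}f(\xi_i)\to\mu f$ almost surely for each bounded measurable $f$. Moreover:
\begin{enumerate}
\item[(a)] Every $(k-1)$-coloring of $\xi$ is conditionally i.i.d.\ given $\mu$.
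\item[(b)] If $\mu$ takes finitely many values, every $k$-coloring of $\xi$ is conditionally i.i.d.\ given $\mu$.
\item[(c)] For each $k\geq 2$, the conclusion of (b) can fail if nothing is assumed about $\mu$.
\end{enumerate}
\end{theorem}

Exchangeable hidden Markov sequences were first studied by Dharmadhikari~\cite{Dha}. The use of ranks to compare hidden Markov laws goes back to Blackwell and Koopmans~\cite{BK} and Gilbert~\cite{Gil}; see also~\cite{CP}. Those papers bound the length of the words that must be inspected, whereas we bound the number of letters. Nisan~\cite{Nis} showed that $\sum_j r_j$ measures the size of a noncommutative branching program, and that it equals $2^k$ for the $k\times k$ determinant. Theorem~\ref{thm:rank} extends his lower bound to every nonzero multilinear form in the ideal of $k\times k$ minors, with any number of arguments. Andrews and Forbes~\cite{AF} proved lower bounds for that ideal in other models of computation, using changes of variables that do not respect our cuts.

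Section~\ref{sec:ranks} translates between ranks and hidden states. We treat the simpler left column of the table in Section~\ref{sec:ties}, and the right column in Section~\ref{sec:tiefree}. The latter ends with consequences for finite sequences and for the identification of a hidden Markov law from its colorings.

\section{Ranks and hidden states}\label{sec:ranks}

All test functions on $S$ are bounded and measurable. For a $d$-state sequence, let $\pi$ be the law of $Z_0$, written as a row, and define $d\times d$ matrices by $M_i(f)_{st}=\int f(x)\,K_i(s,dx\times\{t\})$. Then
\begin{equation}\label{eq:product}
\E\prod_{i=1}^n f_i(\xi_i)=\pi M_1(f_1)\cdots M_n(f_n)\one .
\end{equation}
Suppose that $\xi$ is homogeneous and that $E$ is a shift-invariant event of the sequence $\xi$. By the Markov property,
\begin{equation}\label{eq:event}
\E\Big[\one_E\prod_{i=1}^n f_i(\xi_i)\Big]=\pi M(f_1)\cdots M(f_n)h_E,
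\end{equation}
where $h_E(s)$ is the probability of $E$ when $Z_0=s$.

We recall two standard facts (compare~\cite{CP,Nis}). Here and later we use that the rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks.

\begin{fact}\label{fact:hankel}
For $m\geq 0$, let $D_m(f_1,\ldots,f_m)=\alpha N(f_1)\cdots N(f_m)\beta$, where $N(f)$ is an $s\times s$ matrix linear in $f$, $\alpha$ is a row and $\beta$ is a column. If $D_m=0$ for all $m<n$, then $\sum_{j=0}^n r_j(D_n)\leq s$.
\end{fact}

\begin{proof}
Index rows and columns by tuples of length at most $n$, and let each entry be the value of $D$ on the concatenated tuple. This matrix factors through $\R^s$. The block with rows of length $j$ and columns of length $n-l$ is zero for $j<l$ and has rank $r_j(D_n)$ for $j=l$.
\end{proof}

\begin{fact}\label{fact:factor}
A nonzero $n$-linear form $\Phi$ on $\R^m$ can be written as $A_1(y_1)\cdots A_n(y_n)$, where $A_j(y)$ is an $r_{j-1}(\Phi)\times r_j(\Phi)$ matrix linear in $y$.
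\end{fact}

\begin{proof}
Let $R_j$ be the span of the forms $\Phi(y_1,\ldots,y_j,\cdot)$, so that $\dim R_j=r_j(\Phi)$. Setting the next argument equal to $y$ is a linear map $R_{j-1}\to R_j$. Take its matrix, using the basis $\Phi$ of $R_0$ and the basis $1$ of $R_n=\R$.
\end{proof}

All four extremal examples come from the next lemma. Let $p$ be a probability measure on $S$, and let $\phi:S\to\R^m$ be bounded and measurable with $\int\phi\,dp=0$. Put $\widehat f=\int f\phi\,dp$.

\begin{lemma}\label{lem:build}
Let $n\geq 2$, and let $\Phi$ be an $n$-linear form on $\R^m$. Suppose that $\Phi(\widehat f_1,\ldots,\widehat f_n)$ is nonzero for some $f_1,\ldots,f_n$, but is zero whenever all the $f_i$ are indicators of classes of one $k$-coloring. Then there is an infinite non-exchangeable $d$-state sequence, all of whose $k$-colorings are i.i.d., with
\[
d=1+\max_{0<j<n}r_j(\Phi).
\]
There is also a homogeneous, stationary and $1$-dependent one with
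\[
d=1+\sum_{0<j<n}r_j(\Phi).
\]
Both are tie-free if $p$ has no atoms.
\end{lemma}

\begin{proof}
Factor $\Phi$ as in Fact~\ref{fact:factor}. Let $u=\one/\sqrt d\in\R^d$ and $U_0=U_n=u$. For $0<j<n$, choose a $d\times r_j(\Phi)$ matrix $U_j$ whose columns are orthonormal and orthogonal to $u$. For the second value of $d$, also make the ranges of $U_1,\ldots,U_{n-1}$ mutually orthogonal. Set
\[
B_j(y)=U_{j-1}A_j(y)U_j^{\T},\qquad 1\leq j\leq n.
\]
In the first construction, let $B^{(i)}=B_j$ for $i\equiv j \pmod n$. In the second, let $B^{(i)}=B_1+\cdots+B_n$ for all $i$. Take $Z_0$ uniform and
\[
K_i(s,dx\times\{t\})=\Big(\frac1d+\varepsilon B^{(i)}(\phi(x))_{st}\Big)\,p(dx).
\]
For small $\varepsilon>0$ the density is positive, and its integral is $1/d$ because $\phi$ has mean zero. Hence the $Z_i$ are i.i.d.\ and uniform. Given them, the $\xi_i$ are independent, and the law of $\xi_i$ depends only on $K_i$, $Z_{i-1}$ and $Z_i$. This gives stationarity and $1$-dependence in the second construction. The finite-dimensional laws have densities with respect to powers of $p$, which proves the claim about ties.

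By~\eqref{eq:product},
\[
\E\prod_{i=1}^N f_i(\xi_i)=u^{\T}\prod_{i=1}^N\Big((pf_i)\,uu^{\T}+\varepsilon B^{(i)}(\widehat f_i)\Big)u.
\]
Expand the product. One term is $\prod_i pf_i$. Every other term contains a factor
\[
u^{\T}B^{(a)}(\widehat f_a)B^{(a+1)}(\widehat f_{a+1})\cdots B^{(b)}(\widehat f_b)\,u .
\]
By the orthogonality relations, this factor receives a contribution only when the matrices run through $B_1,\ldots,B_n$ a whole number of times. It is then a product of values of $\Phi$ on consecutive blocks of $n$ arguments.

For indicators of the classes of a $k$-coloring all these factors vanish, so the colored sequence is i.i.d. They also vanish when $f_i=1$ for all even $i$, since $\widehat 1=0$ and $n\geq 2$. Thus $\xi_1,\xi_3,\xi_5,\ldots$ are i.i.d.\ with law $p$. On the other hand,
\[
\E\prod_{i=1}^n f_i(\xi_i)=\prod_{i=1}^n pf_i+\varepsilon^n\Phi(\widehat f_1,\ldots,\widehat f_n),
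\]
so $(\xi_1,\ldots,\xi_n)$ does not have law $p^{\otimes n}$. Therefore $\xi$ is not exchangeable.
\end{proof}

\subsection{A concrete example}

For $k=2$, a smallest homogeneous example can be described without matrices. Let the $Z_i$ be i.i.d.\ and uniform on $\mathbb{Z}/3\mathbb{Z}$. Independently, let the $\eta_i$ be i.i.d.\ with $\PP(\eta_i=0)=1/3$ and $\PP(\eta_i=1)=2/3$. Toss a fair coin for each $i$, and set $\xi_i=Z_i$ on heads and $\xi_i=Z_{i-1}+\eta_i$ on tails.

Given the coins, $\xi$ splits into independent uniform terms and pairs of the form $(Z,Z+\eta)$. Such a pair has uniform marginals and equals $(a,a)$ with probability $1/9$ for each $a$. Hence every two-coloring of $\xi$ is i.i.d. However,
\[
\PP(\xi_2-\xi_1=1)=\tfrac{5}{12}\neq\tfrac14=\PP(\xi_1-\xi_2=1).
\]

\section{Case of sequences with ties allowed}\label{sec:ties}

We identify a function on $[q]^n$ with a multilinear form on $\R^q$. Say that a pair $\{a,b\}$ of distinct letters \emph{kills} the function if its push-forward is zero under the map that merges $a$ and $b$ in every coordinate. The functions killed by a given pair form a linear space.

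\begin{lemma}\label{lem:merge}
If a nonzero function $\Phi$ on $[q]^n$ is killed by $N$ different pairs, then $\sum_{j=0}^n r_j(\Phi)\geq N+1$.
\end{lemma}

\begin{proof}
For a word $v$ of length at most $n$, write $\Phi_v=\Phi(v,\cdot)$. Fix a word $w$ with $\Phi(w)\neq 0$. Each of the $N$ pairs kills $\Phi$ and does not kill the nonzero scalar $\Phi_w$. We may therefore assign it to an index $j\in[n]$ such that it kills $\Phi_{w_1\cdots w_{j-1}}$ but not $\Phi_{w_1\cdots w_j}$.

Fix $j$. Put $a=w_j$ and $G_x=\Phi_{w_1\cdots w_{j-1}x}$ for $x\in[q]$. A pair $\{x,y\}$ that kills $\Phi_{w_1\cdots w_{j-1}}$ also kills $G_x+G_y$, and it kills $G_z$ for every $z\notin\{x,y\}$. A pair assigned to $j$ does not kill $G_a$. So it has the form $\{a,b\}$, it does not kill $G_b$, and it kills $G_{b'}$ for all $b'\notin\{a,b\}$.

It follows that the functions $G_b$, taken over the pairs $\{a,b\}$ assigned to $j$, are linearly independent. They are rows of the matrix at the cut $j$, so at most $r_j(\Phi)$ pairs are assigned to $j$. Sum over $j\in[n]$ and add $r_0(\Phi)=1$.
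\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, left column]
Let $\xi$ be an infinite homogeneous $d$-state sequence that is $k$-color exchangeable but not exchangeable. Let $q\geq k+1$ be the least integer for which some $q$-coloring of $\xi$ is not exchangeable, and replace $\xi$ by that colored sequence. It is still homogeneous with $d$ states, and merging any two of its letters makes it exchangeable.

The finite Markov chain $(Z_i)$ eventually enters a closed communicating class. The letter frequencies of $\xi$ then converge to a vector determined by that class. Let $p_1,\ldots,p_t$ be the distinct limits that have positive probability. Since $\xi$ is not a mixture of i.i.d.\ sequences, we may assume that it is not i.i.d.\ given the event $E$ that the limit is $p_1$. Define
\begin{equation}\label{eq:D}
D_m(f_1,\ldots,f_m)=\E\Big[\prod_{i=1}^m f_i(\xi_i)\,\Big|\,E\Big]-\prod_{i=1}^m p_1f_i ,
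\end{equation}
and let $n\geq 1$ be least with $D_n\neq 0$.

Each of $p_2,\ldots,p_t$ comes from a different closed class on which $h_E=0$. The states of these classes can be deleted from~\eqref{eq:event}. One further coordinate represents the product subtracted in~\eqref{eq:D}. Fact~\ref{fact:hankel} therefore gives
\begin{equation}\label{eq:upper}
\sum_{j=0}^n r_j(D_n)\leq d-(t-1)+1.
\end{equation}

For $l\neq 1$, merging $a$ and $b$ makes $p_l$ and $p_1$ equal only if $p_l-p_1$ has support exactly $\{a,b\}$. So for all but at most $t-1$ pairs, $E$ is almost surely the event that the merged sequence has the merged $p_1$ as its limiting frequency. By de Finetti's theorem, the merged sequence is i.i.d.\ with that law given $E$. Each such pair kills $D_n$, and Lemma~\ref{lem:merge} gives
\[
\sum_{j=0}^n r_j(D_n)\geq\binom q2-(t-1)+1.
\]
Together with~\eqref{eq:upper}, this proves $d\geq\binom q2\geq\binom{k+1}{2}$.

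Without homogeneity, we only need to exclude $d=1$. A one-state sequence has independent terms, and two-color exchangeability makes their laws equal. So it is exchangeable.

For the examples, let $q=k+1$ and $n=\binom q2$, and list the pairs of letters as $\{a_1,b_1\},\ldots,\{a_n,b_n\}$. Let $p$ be uniform on $[q]$ and $\phi(x)=e_x-\one/q\in\R^q$, where $e_x$ is a standard basis vector. Put
\[
\Phi(y_1,\ldots,y_n)=\prod_{i=1}^n\big(y_i(a_i)-y_i(b_i)\big).
\]
Then $\Phi(\widehat f_1,\ldots,\widehat f_n)=q^{-n}\prod_i(f_i(a_i)-f_i(b_i))$. A $k$-coloring gives two letters the same color, so this product vanishes on the indicators of its classes. All ranks of $\Phi$ equal $1$. Lemma~\ref{lem:build} now gives an example with $2$ states and a homogeneous example with $\binom{k+1}{2}$ states.
\end{proof}

\section{Case of tie-free sequences}\label{sec:tiefree}

\subsection{The rank inequality}

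Theorem~\ref{thm:rank} follows by removing one dimension at a time.

\begin{lemma}\label{lem:descent}
Let $k\geq 1$, and let $\Phi$ be a nonzero $n$-linear form on $V$ that vanishes below dimension $k+1$. There are $m\geq 1$, indices $1\leq i_1<\cdots<i_m<n$, and a nonzero $m$-linear form $\Psi$ vanishing below dimension $k$, such that for $1\leq j\leq m$,
\begin{gather}
r_{i_j}(\Phi)\geq r_{j-1}(\Psi)+r_j(\Psi),\label{eq:add}\\
r_{i_j-1}(\Phi)\geq r_{j-1}(\Psi),\qquad r_{i_j+1}(\Phi)\geq r_j(\Psi).\label{eq:sides}
\end{gather}
\end{lemma}

\begin{proof}
For $I\subseteq[n]$ and $e\in V$, let $\Phi_{I,e}$ be the form obtained by putting $e$ in every position outside $I$. Call $I$ \emph{active} if $\Phi_{I,e}\neq0$ for some $e$. The set $[n]$ is active. The empty set is not, since $\Phi(e,\ldots,e)=0$.

Among the active sets of least size, choose $I=\{i_1<\cdots<i_m\}$ with the least sum of elements. Choose $e$ so that $\Psi\coloneqq\Phi_{I,e}\neq 0$. Adding $e$ to the arguments raises the dimension of their span by at most one, so $\Psi$ vanishes below dimension $k$.

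Fix $j$, and put $i=i_j$ and $J=I\setminus\{i\}$. Write $\mathbf y$ for the arguments in positions $i_1,\ldots,i_{j-1}$, and $\mathbf z$ for those in positions $i_{j+1},\ldots,i_m$. The set $J$ is too small to be active. Hence $\Phi_{J,e+tv}(\mathbf y,\mathbf z)=0$ for every $v\in V$ and $t\in\R$. Taking the coefficient of $t$ gives
\[
\sum_{l\notin J}\Phi(\mathbf y,\mathbf z\text{ on }J;\ v\text{ at }l;\ e\text{ elsewhere})=0 .
\]
The terms with $l<i$ vanish, because $J\cup\{l\}$ has the same size as $I$ and a smaller sum. Therefore
\begin{equation}\label{eq:move}
\Psi(\mathbf y,v,\mathbf z)=-\sum_{l>i,\ l\notin J}\Phi(\mathbf y,\mathbf z\text{ on }J;\ v\text{ at }l;\ e\text{ elsewhere}).
\end{equation}
As $\Psi\neq0$, the sum is not empty, and so $i<n$.

Identity~\eqref{eq:move} allows the argument $v$ to be read on either side of the cut $i$. Consider the matrix of $\Phi$ at this cut. Let $R(\mathbf y,v)$ be the row with $\mathbf y$ in its positions, $v$ at $i$, and $e$ elsewhere. Let $C(\mathbf z)$ be the column with $\mathbf z$ in its positions and $e$ elsewhere. Let $C'(v',\mathbf z)$ be minus the sum, over $l>i$ with $l\notin J$, of the columns obtained from $C(\mathbf z)$ by putting $v'$ at $l$. These rows and combinations of columns give the matrix
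\[
\begin{array}{c|cc}
 & C'(v',\mathbf z) & C(\mathbf z)\\ \hline
R(\mathbf y,e) & \Psi(\mathbf y,v',\mathbf z) & 0\\
R(\mathbf y,v) & * & \Psi(\mathbf y,v,\mathbf z)
\end{array}
\]
whose rank is at most $r_i(\Phi)$. The upper left block is computed by~\eqref{eq:move}, and the upper right block is zero because $J$ is not active. The diagonal blocks have ranks $r_{j-1}(\Psi)$ and $r_j(\Psi)$. This proves~\eqref{eq:add}.

Fixing arguments cannot increase a rank, so $r_l(\Phi)\geq r_{|I\cap[l]|}(\Psi)$ for $0\leq l\leq n$. This gives the first inequality in~\eqref{eq:sides}, and it gives the second when $i_j+1\notin I$. If $i_j+1=i_{j+1}$, the second follows from~\eqref{eq:add} for $j+1$.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:rank}]
We use induction on $k$. For $k=1$ the assertions hold because $n\geq1$ and every rank is positive. Suppose that they hold for $k$, and let $\Phi$ and $\Psi$ be as in Lemma~\ref{lem:descent}. The cuts $0,i_1,\ldots,i_m,n$ are distinct, and $r_0(\Psi)=r_m(\Psi)=1$. Hence
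\[
\sum_{l=0}^n r_l(\Phi)\geq 2+\sum_{j=1}^m\big(r_{j-1}(\Psi)+r_j(\Psi)\big)=2\sum_{j=0}^m r_j(\Psi)\geq 2^{k+1}.
\]
Next, choose $j$ so that $r_{j-1}(\Psi)$ and $r_j(\Psi)$ are at least $F_k$ and $F_{k+1}$ in some order. By~\eqref{eq:add}, $r_{i_j}(\Phi)\geq F_{k+2}$. By~\eqref{eq:sides}, one of the two neighboring cuts has rank at least $F_{k+1}$.
\end{proof}

\subsection{A word about the Fibonacci numbers}\label{sec:sharp}

We now show that the bounds in Theorem~\ref{thm:rank} are attained. The determinant on $\R^k$ vanishes below dimension $k$. By Laplace expansion its ranks are $\binom kj$, and their sum is $2^k$.

For $k\geq 4$, the determinant does not minimize the largest rank. One does better by eliminating a single coordinate at a time, at the price of a longer form. Let $\Phi_1(y)=y$ on $\R$. Given $\Phi_k$ on $\R^k$ with $m$ arguments, define a form on $\R^k\times\R$ with $2m$ arguments by
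\[
\Phi_{k+1}\big((y_1,t_1),(y_1',t_1'),\ldots,(y_m,t_m),(y_m',t_m')\big)
=\Phi_k\big(t_1'y_1-t_1y_1',\ldots,t_m'y_m-t_my_m'\big).
\]
Taking $t_j=0$ and $t_j'=1$ shows inductively that $\Phi_{k+1}\neq0$.

Suppose that all its arguments lie in a proper subspace $W$ of $\R^k\times\R$. If the last coordinate vanishes on $W$, then every argument of $\Phi_k$ is zero. Otherwise the arguments of $\Phi_k$ lie in $\{y:(y,0)\in W\}$, which has dimension less than $k$. By induction, $\Phi_k$ vanishes below dimension $k$ for every $k$.

The definition gives $r_{2j}(\Phi_{k+1})\leq r_j(\Phi_k)$. Expanding the $j$th argument of $\Phi_k$ into its two terms gives
\[
r_{2j-1}(\Phi_{k+1})\leq r_{j-1}(\Phi_k)+r_j(\Phi_k).
\]
So the ranks are bounded by the rows of Stern's diatomic array~\cite{Leh}:
\[
(1,1),\qquad(1,2,1),\qquad(1,3,2,3,1),\qquad(1,4,3,5,2,5,3,4,1),\qquad\ldots
\]
Of any two neighbors in row $k$, the smaller is at most $F_k$ and the larger is at most $F_{k+1}$. This follows by induction, since neighbors $a,b$ are replaced by $a,a+b,b$. Thus $\max_j r_j(\Phi_k)=F_{k+1}$, and Theorem~\ref{thm:rank} is proved.

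\subsection{Conditioning on the limiting empirical measure}

The absence of ties lets us replace colorings by linear spaces of functions.

\begin{lemma}\label{lem:linear}
Let $\xi$ and $\xi'$ be tie-free sequences of length $n$ such that $(c(\xi_i))$ and $(c(\xi_i'))$ have the same law for every $k$-coloring $c$. Let $W$ be a space of bounded measurable functions with $1\in W$ and $\dim W\leq k$. Then
\[
\E\prod_{i=1}^n g_i(\xi_i)=\E\prod_{i=1}^n g_i(\xi_i')\qquad\text{for all }g_1,\ldots,g_n\in W.
\]
In particular, the difference of the two sides, as a form on all bounded measurable functions, vanishes below dimension $k$.
\end{lemma}

\begin{proof}
Write $W=\operatorname{span}(1,f_1,\ldots,f_{k-1})$. For small $\delta>0$, the functions $u_a=1/k+\delta f_a$ for $a<k$ and $u_k=1-\sum_{a<k}u_a$ are nonnegative, sum to $1$, and span $W$. It suffices to treat $g_i=u_{a_i}$. By uniform approximation, we may assume that the $u_a$ take finitely many values.

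Choose successively finer finite measurable partitions of $S$ that together separate points, and on whose cells the $u_a$ are constant. Color the cells of the $N$th partition independently of each other and of the sequences, using color $a$ with probability $u_a$. The resulting random coloring $c_N$ satisfies
\[
\Big|\PP\big(c_N(\xi_i)=a_i\text{ for all }i\big)-\E\prod_i u_{a_i}(\xi_i)\Big|\leq\PP(\text{two of the }\xi_i\text{ share a cell}).
\]
The right side tends to zero because $\xi$ is tie-free. The same holds for $\xi'$, and the probabilities on the left agree for the two sequences.
\end{proof}

For the examples below, we fix the following choice of $S$, $p$ and $\phi$. Let $p$ be Lebesgue measure on $S=[0,1]$, and divide $S$ into equal intervals $I_0,\ldots,I_k$. Let $v_0,\ldots,v_k\in\R^k$ be the vertices of a regular simplex centered at the origin, and set
\begin{equation}\label{eq:phi}
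\phi=v_a\ \text{ on }I_a,\qquad \widehat f=\int_0^1 f\phi\,dx.
\end{equation}
The vectors $\widehat f$ fill $\R^k$. The $k$ vectors that come from the classes of a $k$-coloring sum to zero, so they lie in a hyperplane through the origin.

\begin{proof}[Proof of Theorem~\ref{thm:df}]
For a Borel set $B$, the sequence $(\one_B(\xi_i))$ is exchangeable. Its averages converge almost surely to a limit $L(B)$ with mean $\PP(\xi_1\in B)$. These limits are almost surely additive, and the formula for the mean makes them almost surely countably additive along any fixed disjoint sequence of sets. The usual construction of regular conditional distributions on a Polish space gives a random probability measure $\mu$ with $\mu(B)=L(B)$ almost surely for each $B$. Uniform approximation extends the convergence to bounded measurable $f$.

Let $1\in W$ and $\dim W\leq k$. Apply Lemma~\ref{lem:linear} to initial segments of $\xi$ and their permutations. It shows that, for $g_l\in W$, the mean $\E\prod_l g_l(\xi_{i_l})$ is the same for all choices of distinct indices $i_l$. Now take $g_1,\ldots,g_n,h\in W$, and consider this mean for the functions $g_1,\ldots,g_n$ followed by $m$ copies of $h$. Average over distinct indices in $[N]$, either for the last $m$ functions only or for all of them, and let $N\to\infty$. The two limits agree, so
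\begin{equation}\label{eq:moments}
\E\Big[\Big(\prod_{i=1}^n g_i(\xi_i)-\prod_{i=1}^n\mu g_i\Big)(\mu h)^m\Big]=0,\qquad m\geq0.
\end{equation}
We claim that
\begin{equation}\label{eq:cond}
\E\Big[\prod_{i=1}^n g_i(\xi_i)\,\Big|\,\mu\Big]=\prod_{i=1}^n\mu g_i,\qquad g_1,\ldots,g_n\in W,
\end{equation}
if $\dim W\leq k-1$, and also if $\dim W\leq k$ and $\mu$ takes finitely many values. Parts (a) and (b) follow by taking for $W$ the span of the indicators of the color classes.

If $\dim W\leq k-1$, we can adjoin any bounded $h$ to $W$. Then~\eqref{eq:moments} holds for all $h$, and summing the exponential series replaces $(\mu h)^m$ by $e^{\mathrm{i}\mu h}$. These variables are closed under products and conjugation, and they generate $\sigma(\mu)$. The monotone class theorem gives~\eqref{eq:cond}.

Now suppose that $\mu$ takes the values $p_1,\ldots,p_t$, and write $W=\operatorname{span}(1,f_1,\ldots,f_{k-1})$. If the numbers $p_1f_1,\ldots,p_tf_1$ are distinct, then each indicator $\one_{\{\mu=p_l\}}$ is a polynomial in $\mu f_1$, and~\eqref{eq:cond} follows from~\eqref{eq:moments}. In general, choose a bounded $h_0$ for which $p_1h_0,\ldots,p_th_0$ are distinct. This is possible because a real vector space is not a finite union of proper subspaces. The preceding case applies with $f_1+\delta h_0$ in place of $f_1$ for all but finitely many $\delta$. Let $\delta\to0$.

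For (c), use~\eqref{eq:phi}. Let $\theta$ be uniform on a small sphere centered at the origin of $\R^k$, and let $p_\theta$ have density $1+\theta\cdot\phi$. Given $\theta$, let $(\xi_1,\ldots,\xi_{k-1})$ have density
\[
\prod_{i=1}^{k-1}\big(1+\theta\cdot\phi(x_i)\big)+\det\big(\theta,\phi(x_1),\ldots,\phi(x_{k-1})\big).
\]
This has integral $1$, and it is positive if the sphere is small. Given $\theta$, let $\xi_k,\xi_{k+1},\ldots$ be i.i.d.\ with law $p_\theta$ and independent of the earlier terms. The sequence is tie-free, and $\mu=p_\theta$ determines $\theta$. For $n\geq k$,
\begin{equation}\label{eq:sphere}
\E\Big[\prod_{i=1}^n f_i(\xi_i)\,\Big|\,\theta\Big]=\prod_{i=1}^n p_\theta f_i+\det(\theta,\widehat f_1,\ldots,\widehat f_{k-1})\prod_{i=k}^n p_\theta f_i .
\end{equation}

Let the $f_i$ be indicators of classes of one $k$-coloring, and reflect $\theta$ in a hyperplane through the origin containing all the $\widehat f_i$. This preserves the law of $\theta$ and each number $p_\theta f_i=pf_i+\theta\cdot\widehat f_i$, and it changes the sign of the determinant. So the last term of~\eqref{eq:sphere} has mean zero, and $\xi$ is $k$-color exchangeable.

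Finally, take the classes $I_1,\ldots,I_{k-1}$ and $I_0\cup I_k$, with $f_i=\one_{I_i}$ for $i<k$. The determinant in~\eqref{eq:sphere} is then almost surely nonzero. Given $\mu$, the first $k-1$ colors therefore have a different law from the next $k-1$ colors.
\end{proof}

\subsection{The number of states}

\begin{proof}[Proof of Theorem~\ref{thm:main}, right column]
Let $\xi$ be an infinite tie-free $d$-state sequence that is $k$-color exchangeable but not exchangeable, and let $\mu$ be as in Theorem~\ref{thm:df}.

We first check, by a classical argument for finite chains (compare~\cite{Bla}), that $\mu$ takes at most $d$ values. Let $E_1,\ldots,E_t\in\sigma(\mu)$ be disjoint events of positive probability. They are tail events of $\xi$. So the conditional probability of $E_l$ given the whole history up to time $n$ is $\PP(E_l\mid Z_n)$, and it converges almost surely to $\one_{E_l}$. For large $n$, each $l$ therefore has a state $s$ with $\PP(E_l\mid Z_n=s)>1/2$. These states are distinct, whence $t\leq d$.

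Thus~\eqref{eq:cond} holds whenever $1\in W$ and $\dim W\leq k$. Since $\xi$ is not exchangeable, there is a value $p_1$ of $\mu$ such that $\xi$ is not i.i.d.\ given $E=\{\mu=p_1\}$.

Suppose first that $\xi$ is homogeneous. Up to a null set, $E$ is the shift-invariant event that the averages of $h_0(\xi_i)$ tend to $p_1h_0$, where $h_0$ separates the values of $\mu$. Define $D_m$ by~\eqref{eq:D}, and let $n\geq1$ be least with $D_n\neq0$. By~\eqref{eq:cond}, $D_n$ vanishes below dimension $k$. Theorem~\ref{thm:rank}, formula~\eqref{eq:event} and Fact~\ref{fact:hankel} give
\[
2^k\leq\sum_{j=0}^n r_j(D_n)\leq d+1.
\]

Now drop homogeneity. Choose $i_1<\cdots<i_m$, with $m$ as small as possible, so that the law of $(\xi_{i_1},\ldots,\xi_{i_m})$ given $E$ is not $p_1^{\otimes m}$. Put
\[
\Lambda(f_1,\ldots,f_m)=\E\Big[\prod_{l=1}^m f_l(\xi_{i_l})\,\Big|\,E\Big],
\]
and let $\Phi$ be the restriction of $\Lambda$ to functions with $p_1f=0$. By minimality, $\Lambda$ agrees with $\prod_l p_1f_l$ as soon as one argument is constant. Splitting each $f_l$ into a constant and a function of mean zero, we see that $\Phi\neq0$. By~\eqref{eq:cond}, $\Phi$ vanishes below dimension $k$. So $r_j(\Phi)\geq F_{k+1}$ for some $j$, and $0<j<m$ because $F_{k+1}\geq2$.

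Given $Z_{i_j}$, the first $j$ selected terms are independent of the remaining ones together with $E$. Hence $r_j(\Lambda)\leq d$. On the other hand, adjoin the row $(1,\ldots,1)$ and the column $(1,\ldots,1)$ to the matrix of $\Phi$ at the cut $j$. Their common entry is $1$, and their other entries are zero by minimality. Therefore
\[
d\geq r_j(\Lambda)\geq r_j(\Phi)+1\geq F_{k+1}+1.
\]

For the examples, use~\eqref{eq:phi}. Every nonzero form on $\R^k$ that vanishes below dimension $k$ then satisfies the hypotheses of Lemma~\ref{lem:build}. The determinant gives a homogeneous tie-free example with $1+\sum_{0<j<k}\binom kj=2^k-1$ states. The form $\Phi_k$ of Section~\ref{sec:sharp} gives a tie-free example with $F_{k+1}+1$ states.
\end{proof}

\subsection{Finite sequences and pairs of sequences}

For finite sequences, which are the setting of~\cite{Tri}, there is no limiting measure to condition on. Theorem~\ref{thm:rank} still gives a logarithmic bound that does not depend on the length.

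\begin{corollary}\label{cor:finite}
A finite tie-free $d$-state sequence that is $k$-color exchangeable is exchangeable if $d<F_k$.
\end{corollary}

\begin{proof}
Let $\Lambda$ be the form in~\eqref{eq:product}, whose ranks are at most $d$. If $\xi$ is not exchangeable, then swapping some adjacent arguments $i$ and $i+1$ changes $\Lambda$. Let $\Delta\neq0$ be the difference. By Lemma~\ref{lem:linear}, it vanishes below dimension $k$. At a cut $j\neq i$ the swap permutes only rows or only columns, so $r_j(\Delta)\leq r_j(\Lambda)\leq d$. By Theorem~\ref{thm:rank}, two different cuts of $\Delta$ have rank at least $F_k$. Hence $d\geq F_k$.
\end{proof}

The same tools show how coarsely a hidden Markov sequence can be observed while its law remains identifiable.

\begin{corollary}
Let $k\geq2$, and let $\xi$ and $\xi'$ be infinite sequences in $S$ with $d$ and $d'$ states. Suppose that $(c(\xi_i))$ and $(c(\xi_i'))$ have the same law for every $k$-coloring $c$. Then $\xi$ and $\xi'$ have the same law in each of the following cases:
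\begin{enumerate}
\item[(a)] both are homogeneous, and $d+d'\leq\binom{k+1}{2}$;
\item[(b)] both are homogeneous and tie-free, and $d+d'<2^k$;
\item[(c)] both are tie-free, and $d+d'<F_{k+1}$.
\end{enumerate}
The bounds on $d+d'$ in (a) and (b) cannot be increased.
\end{corollary}

\begin{proof}
Suppose that the laws differ. In case (a), first pass to a coloring that distinguishes them with the least possible number $q\geq k+1$ of colors. In all cases, let $\Delta$ be the difference of the two forms~\eqref{eq:product} at the least length where they differ. Each rank of $\Delta$ is at most $d+d'$. In (a) and (b), so is the sum of the ranks, by Fact~\ref{fact:hankel}.

In (a), all $\binom q2$ pairs kill $\Delta$, which contradicts Lemma~\ref{lem:merge}. In (b) and (c), Lemma~\ref{lem:linear} and Theorem~\ref{thm:rank} give a contradiction. For sharpness, compare the homogeneous examples of Theorem~\ref{thm:main} with an i.i.d.\ sequence of law $p$, which has $d'=1$.
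\end{proof}

\section{Conclusion and further direction}

For infinite sequences with finitely many hidden states, Theorem~\ref{thm:main} gives the exact point at which $k$ colors stop testing exchangeability. For finite tie-free sequences we have located this point only between $F_k$ and $F_{k+1}+1$ states. The lower bound is Corollary~\ref{cor:finite}, and the upper bound comes from an initial segment of the infinite example. We also do not know the exact values when each output must be emitted from a single hidden state, although our lower bounds apply to that model.

All the positive results here assume exact symmetry. A natural next step is a stable version, which would bound the distance of a $d$-state sequence from exchangeability by the corresponding distances of its colorings. This would seem to require a form of Lemma~\ref{lem:descent} with singular values in place of ranks.

\begin{thebibliography}{99}

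\bibitem{AF} R.~Andrews and M.~A. Forbes, Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals, \emph{Proc.\ 54th ACM Symposium on Theory of Computing} (2022), 389--402.

\bibitem{Bla} D.~Blackwell, Finite non-homogeneous chains, \emph{Ann.\ of Math.} \textbf{46} (1945), 594--599.

\bibitem{BK} D.~Blackwell and L.~Koopmans, On the identifiability problem for functions of finite Markov chains, \emph{Ann.\ Math.\ Statist.} \textbf{28} (1957), 1011--1015.

\bibitem{BS} M.~Bladt and D.~Shaiderman, Characterisation of exchangeable sequences through empirical distributions, \emph{Electron.\ Commun.\ Probab.} \textbf{28} (2023), no.~56, 1--11.

\bibitem{CP} J.~W. Carlyle and A.~Paz, Realizations by stochastic finite automata, \emph{J.\ Comput.\ System Sci.} \textbf{5} (1971), 26--40.

\bibitem{Dha} S.~W. Dharmadhikari, Exchangeable processes which are functions of stationary Markov chains, \emph{Ann.\ Math.\ Statist.} \textbf{35} (1964), 429--430.

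\bibitem{Gil} E.~J. Gilbert, On the identifiability problem for functions of finite Markov chains, \emph{Ann.\ Math.\ Statist.} \textbf{30} (1959), 688--697.

\bibitem{Kal} O.~Kallenberg, \emph{Probabilistic Symmetries and Invariance Principles}, Springer, New York, 2005.

\bibitem{Leh} D.~H. Lehmer, On Stern's diatomic series, \emph{Amer.\ Math.\ Monthly} \textbf{36} (1929), 59--67.

\bibitem{Nis} N.~Nisan, Lower bounds for non-commutative computation, \emph{Proc.\ 23rd ACM Symposium on Theory of Computing} (1991), 410--418.

\bibitem{Tri} R.~Tripathi, Two-color exchangeability does not imply exchangeability, arXiv:2310.01750 (2023).

\end{thebibliography}

\end{document}
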